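# Real-Time Balancing with Multi-Device Prosumers: From Bilevel to Convex in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator in a Real-Time Balancing Market (RTBM) buys flexibility from prosumers at personalized prices. The resulting bilevel problem is known to have a convex equivalent when each prosumer has one active device. We allow any number of devices, coupled by any convex quadratic discomfort. We first give an algorithm that always returns an equivalent convex problem with one variable per prosumer. If the device costs of an arbitrary market are perturbed by independent noise of width $\sigma$, its expected running time is polynomial in the input length and the inverse relative noise level. For households with a heat pump and a micro-CHP unit, the time is linear in $1/\sigma$. Next, we show that the problem is NP-hard without noise, and that the exponent of $1/\sigma$ for these households is optimal under the randomized Strong Exponential Time Hypothesis. Finally, for large markets in which a fixed fraction of the prosumers is price-responsive, we reduce the expected number of operations to $O(n\log n)$ for $n$ prosumers.

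## 1. Introduction

Households increasingly own several controllable devices, such as a Heat Pump (HP) and a Micro Combined Heat and Power (mCHP) unit. An aggregator can settle part of its imbalance by paying these *prosumers* to deviate from their schedules. The devices of a household interact, because heat lost by turning one down can be restored by turning another up.

The aggregator sets prices and the prosumers respond in their own interest, so the pricing problem is bilevel. It is usually solved by mixed-integer programming [3, 4], with no polynomial bound on the running time.

Shomalzadeh, Scherpen and Camlibel [1, Theorem 7] proved that one convex quadratic problem gives the global optimum if every prosumer has a single device. Their model has two devices per prosumer, and they reduce it to one under the condition

$$\frac{\sqrt{a_{i2}}\,b_{i1}+\sqrt{a_{i1}}\,b_{i2}}{\sqrt{a_{i1}}+\sqrt{a_{i2}}}>\bar\rho .$$

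Here $a_{ij}$ are discomfort weights, $b_{ij}$ are device costs and $\bar\rho$ is the price cap. The condition is restrictive. In the simulation data of [1], $|b_{ij}|\le0.6888<0.7=\bar\rho$, so it would fail for every household owning both devices. The sequel [2] obtains a convex equivalent for a multi-period market under M-matrix and sign conditions. That market has no price cap and no constraint linking the prosumers, and neither model contains the other.

Personalized pricing under a quantity constraint is a continuous knapsack problem [5]. For nonconvex problems of this kind, convex relaxation [6] and approximation schemes [7] give near-optimal solutions. Exact solutions are known from smoothed analysis [8], in which worst-case data are slightly perturbed. Beier and Vöcking [9] showed that noise separates the best solution of a binary linear problem from the second best, so that it can be found by gradually increasing the precision. See [10] for integer programs and [11] for expected running times.

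Those results do not apply here. Our feasible set is a continuum, so there is no second-best solution. The noise enters the lower level, where it also moves the feasible set. Moreover, the solution path of a parametric quadratic program can have exponentially many pieces [12].

*Contributions:* We extend the convex equivalence of [1] to arbitrarily many coupled devices, with no activation, sign or strict convexity condition. The convex equivalent is always exact and is found in smoothed polynomial time (Theorem 7). For the two-device model of [1], we prove that noise is necessary and that our dependence on it is optimal, under standard complexity hypotheses (Proposition 9). We also give a near-linear algorithm for large responsive portfolios (Theorem 11).

We borrow increasing precision from [9], shrinking intervals from [14], concave convolution from knapsack algorithms such as [15], and the idea of a small core from [16]. Lemma 3 is an exchange argument in the style of monotone comparative statics [19]. Freezing coordinates, as in Lemma 4, was used in [13] for the Lasso path with a perturbed design matrix.

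Section 2 describes the market, and Section 3 constructs the convex equivalent. Section 4 gives the lower bounds, Section 5 treats large portfolios, and Section 6 concludes. The lemmas are proved in Appendix A.

## 2. Problem formulation

### 2.1. The prosumers/aggregator model with coupled devices

Prosumer $i\in N=\{1,\dots,n\}$ has $d_i$ devices. These have capacities $m_i\in\mathbb R^{d_i}_{>0}$, costs $b_i\in\mathbb R^{d_i}$ and a symmetric positive semidefinite discomfort matrix $Q_i$. Given a price $x_i$, the prosumer solves

$$\max_{z_i}\ \ x_i\mathbf 1^\top z_i-\tfrac12z_i^\top Q_iz_i-b_i^\top z_i\qquad\text{subject to}\quad 0\le z_i\le m_i. \tag{1}$$

The aggregator has an imbalance $f>0$. It buys whatever the prosumers do not supply from the system operator at price $p>0$. With price bounds $0\le\underline\rho\le\bar\rho$, its problem is

$$\begin{aligned}\min_{x,y,z}\quad&\phi(x,y)=\sum_ix_iy_i+p\Big(f-\sum_iy_i\Big)\\ \text{subject to}\quad&\sum_iy_i\le f,\\ &\underline\rho\le x_i\le\bar\rho,\quad y_i=\mathbf 1^\top z_i,\quad z_i\text{ solves (1)},\qquad\forall i\in N.\end{aligned}\tag{2}$$

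As in [1], ties in (1) are resolved in favor of the aggregator. The HP/mCHP model of [1] is the rank-one case $d_i=2$, $z_i^\top Q_iz_i=(\sqrt{a_{i1}}z_{i1}-\sqrt{a_{i2}}z_{i2})^2$. We write

$$R=\max\{p,\bar\rho\},\qquad q=\max_{i,j}\,(Q_i)_{jj}\mathbf 1^\top m_i,\qquad \bar m=\max_i\mathbf 1^\top m_i,\qquad H=3^{d_1+\dots+d_n}.$$

Both $R$ and $q$ have the unit of a price.

### 2.2. The perturbed market

Fix arbitrary rational data with nominal costs $\bar b_{ij}$, a rational $\sigma\in(0,R]$ and an integer $M\ge H$. Put $h=\sigma/M$. The *$\sigma$-perturbed market* has costs

$$b_{ij}=\bar b_{ij}+\zeta_{ij},\qquad \zeta_{ij}\ \text{independent and uniform on }\{0,h,\dots,(M-1)h\}. \tag{3}$$

This is uniform noise on $[0,\sigma]$ in finite precision. Nothing else is random.

Let $L$ bound the binary length of all markets that can arise in (3). Except in Section 5, time means bit operations. We use the fact that a rational convex quadratic program can be solved exactly in polynomial time [17]. In particular, its optimal value, when finite, is a rational number of polynomial length.

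## 3. On the solution of the bilevel market problem with coupled devices

### 3.1. From bilevel to separable

Consider one prosumer, drop the index $i$, and let $g=Qz+b-x\mathbf 1$. By the KKT conditions, a point $z$ of the box solves (1) if and only if $z_j=0$ whenever $g_j>0$ and $z_j=m_j$ whenever $g_j<0$.

Let $z,z'$ be responses to prices $x,x'\in\mathbb R$, with totals $y,y'$. Adding $g^\top(z'-z)\ge0$ and $g'^\top(z-z')\ge0$ gives

$$0\le(z-z')^\top Q(z-z')\le(x-x')(y-y'). \tag{4}$$

Thus $Qz$ and $g$ depend only on $x$. We call $\tau(x)=\operatorname{sign}g\in\{+,0,-\}^d$ the *pattern* at $x$.

For a pattern $\tau$, let $P_\tau$ be the polyhedron of pairs $(x,z)$ with $0\le z\le m$ and

$$z_j=0,\ g_j\ge0\ \text{ if }\tau_j=+,\qquad g_j=0\ \text{ if }\tau_j=0,\qquad z_j=m_j,\ g_j\le0\ \text{ if }\tau_j=-.$$

Every pair in $P_\tau$ satisfies the KKT conditions, and $P_{\tau(x)}$ contains all responses to $x$. Let $C_\tau$ be the image of $P_\tau$ in the $(x,y)$-plane. It is convex and, by (4), has empty interior, so it lies on a line. Its projection on the $y$-axis is a compact interval $J_\tau$.

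Let $K\le3^d$ be the number of patterns that occur at prices in $[\underline\rho,\bar\rho]$. For each of them, we call the segment $C_\tau\cap\{\underline\rho\le x\le\bar\rho\}$ a *piece*, and the endpoints of $J_\tau$ *breakpoints*.

A quantity $y$ is *admissible* if some price in $[\underline\rho,\bar\rho]$ induces it. Let $X(y)$ be the least such price, and let

$$\pi(y)=(p-X(y))\,y$$

be the aggregator's *gain*. A piece *covers* an interval if, for each $y$ in the interval, it contains a point $(x,y)$ with $(p-x)y=\pi(y)$. By (4), $\pi$ is then a concave polynomial of degree at most two on that interval.

**Lemma 1.** *The following hold for every prosumer.*

I) *The admissible quantities form an interval $[l,u]$, and $\pi(y')-\pi(y)\le R(y'-y)$ for $l\le y\le y'\le u$.*

II) *If $l\le\alpha\le\beta\le u$ and $[\alpha,\beta)$ contains no breakpoint, then some piece covers $[\alpha,\beta]$.*

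III) *The pieces, the breakpoints and a sorted description of $\pi$ can be computed in time $K\operatorname{poly}(L)$. The same time suffices to find a piece covering a given interval, if one exists.*

*Proof.* See Appendix A. ∎

Hence (2) is feasible exactly when $\sum_il_i\le f$. Its optimal cost is then $pf-G^*$, where

$$G^*=\max\Big\{G(y)=\sum_i\pi_i(y_i)\ :\ \sum_iy_i\le f,\ \ y_i\in[l_i,u_i]\ \ \forall i\in N\Big\}. \tag{5}$$

A *selection* is a choice of one piece $S_i$ for each prosumer. It defines the problem

$$\min_{x,y}\ \phi(x,y)\qquad\text{subject to}\quad\sum_iy_i\le f,\quad(x_i,y_i)\in S_i\quad\forall i\in N. \tag{6}$$

By (4), $x_iy_i$ is convex along $S_i$. So (6) is a separable convex quadratic problem with one variable per prosumer.

We call the selection *exact* if (6) and (2) have the same optimal value. Every minimizer of (6) is then a global solution of (2), with $z_i$ recovered from $P_\tau$ by linear programming. Every feasible market has an exact selection. The difficulty is to find one among up to $H$ candidates. Unlike in [1], this cannot be done for each prosumer separately.

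**Example 2.** Take one HP/mCHP prosumer with $a_1=a_2=1$, $b=(-1,1)$, $m=(\frac14,\frac14)$, $\underline\rho=0$ and $\bar\rho=p=3$. Then $\pi(\frac14)=\frac34$, while $\pi(y)=(\frac52-y)y$ on $(\frac14,\frac12]$. The gain drops when the second device starts, because the higher price is also paid for the first. The optimum is $(x,y)=(0,\frac14)$ for $f=0.3$ and $(1,\frac12)$ for $f=0.5$. No piece contains both points.

### 3.2. Device activation under perturbed costs

Raising all costs of a prosumer by the same amount penalizes large quantities more than small ones. This remains true when the price bounds are active.

**Lemma 3.** *Let $\pi$ and $\pi'$ be the gains of a prosumer with costs $b$ and $b+t\mathbf 1$, where $t>0$. Suppose that $y$ is admissible for $b$, that $y'$ is admissible for $b+t\mathbf 1$, and that $y<y'$. Then both quantities are admissible for both cost vectors, and*

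$$[\pi(y')-\pi(y)]-[\pi'(y')-\pi'(y)]\ge t(y'-y).$$

*Proof.* See Appendix A. ∎

Accordingly, we partition the $M^d$ noise vectors of a prosumer into *diagonals*. Two vectors lie in the same diagonal if they differ by a multiple of $\mathbf 1$. A diagonal has at most $M$ elements. There are at most $dM^{d-1}$ diagonals, since each contains a vector with a zero entry.

Let $K(\omega)$ be the number of patterns that occur for some noise vector in the diagonal $\omega$ and some price in $[\underline\rho,\bar\rho]$. Adding $t\mathbf 1$ to $b$ only translates $P_\tau$ in the price direction. So all breakpoints arising along $\omega$ lie in one set $\Theta(\omega)$ of at most $2K(\omega)$ points.

For prosumer $i$, define

$$\kappa_i=M^{1-d_i}\sum_\omega K(\omega).$$

Then $1\le\mathbb E K_i\le\kappa_i$.

We shall use the following count twice. Suppose that an event concerning $\zeta_i$ meets each diagonal $\omega$ in a union of at most $aK(\omega)$ sets, each of diameter at most $\Delta$ in the maximum norm. Each such set has at most $\Delta/h+1$ elements, so

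$$\Pr[\text{event}]\le a\kappa_i\Big(\frac\Delta\sigma+\frac1M\Big). \tag{7}$$

**Lemma 4.** *The following bounds hold.*

I) *$\kappa_i\le d_i(2d_i+1)^{r+1}$, where $r=\operatorname{rank}Q_i$.*

II) *$\kappa_i\le2d_i^2\big(1+(3R+q)/\sigma\big)$, whatever the rank.*

*Proof.* See Appendix A. ∎

### 3.3. On finding the convex equivalent

The algorithm keeps a *window* $I_i$ that contains the optimal quantities of prosumer $i$. Once a piece covers the window, the prosumer is *settled* and is handled by convex optimization. Only unsettled prosumers are discretized.

**Algorithm.** Compute the pieces, and report infeasibility if $\sum_il_i>f$. Choose $\Lambda$, polynomial in the input length, such that distinct optimal values of problems (6) differ by more than $2^{-\Lambda}$. Set $I_i=[l_i,u_i]$ and $\delta=\bar m$. Repeat the following *round*.

1. Settle each unsettled prosumer whose window is covered by a piece, and record that piece. If all prosumers are settled, return the recorded selection.
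2. For unsettled $i$, let $W_i$ be the number of points of $l_i+\delta\mathbb Z$ in $I_i$. If some $W_i>H$, solve (6) for all selections and return the best one.
3. Compute
$$V=\max\Big\{G(y):\sum_iy_i\le f,\ \ y_i\in I_i\ \ \forall i,\ \ y_i\in l_i+\delta\mathbb Z\ \text{ for unsettled }i\Big\}. \tag{8}$$
If $nR\delta<2^{-\Lambda}$, take a maximizer $y$ and return pieces containing the points $(X_i(y_i),y_i)$.
4. For unsettled $i$, find the least value $\alpha_i$ and the largest value $\beta_i$ of $y_i$ among the feasible points of (8) with $G(y)\ge V-nR\delta$. Then replace each unsettled window by $I_i\cap[\alpha_i,\beta_i+\delta]$, and halve $\delta$.

In a given round, put $\overline W_i=\min\{W_i,H\}$. We set $W_i=0$ if prosumer $i$ is settled or the algorithm has already stopped.

**Lemma 5.** *On every feasible market, the following hold.*

I) *The algorithm returns an exact selection within $\operatorname{poly}(L)$ rounds. Every point considered in Step 4 satisfies $G(y)\ge G^*-2nR\delta$.*

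II) *A round takes time at most $\operatorname{poly}(L)\sum_i\big(K_i+\overline W_i+\sum_{k\ne i}K_k\overline W_i\big)$.*

*Proof.* See Appendix A. ∎

The grid may become exponentially fine. However, an unsettled window must contain a breakpoint, and Lemma 3 makes it unlikely that near-optimal quantities spread far from a breakpoint. The resulting estimate does not depend on $\delta$.

**Lemma 6.** *In a $\sigma$-perturbed market, for every round and every $i$,*

$$\mathbb E\big[\overline W_i\mid\zeta_k,\ k\ne i\big]\le8+16\kappa_i\Big(1+4n(1+\ln H)\frac R\sigma\Big).$$

*Proof.* See Appendix A. ∎

These lemmas yield the main result.

**Theorem 7.** *For every market (2), the algorithm either correctly reports infeasibility or returns a convex quadratic problem (6) all of whose minimizers are global solutions of (2). On a $\sigma$-perturbed market with arbitrary nominal data, its expected running time is at most*

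$$\operatorname{poly}(L)\,\frac R\sigma\Big(\frac{R+q}\sigma\Big)^2 .$$

*If the ranks of the matrices $Q_i$ are bounded by a constant, as in the HP/mCHP model, the expected running time is at most*

$$\operatorname{poly}(L)\,\frac R\sigma .$$

*Proof.* Correctness is Lemma 5.I. Let $\kappa=\max_i\kappa_i$. By Lemma 1.III, the initialization takes expected time $\kappa\operatorname{poly}(L)$.

Since $\ln H=O(L)$, the bound in Lemma 6 is at most $\operatorname{poly}(L)\kappa R/\sigma$. For $k\ne i$, the number $K_k$ depends only on $\zeta_k$. Conditioning on the noise of all prosumers other than $i$ therefore gives

$$\mathbb E[K_k\overline W_i]\le\operatorname{poly}(L)\,\kappa^2R/\sigma .$$

By Lemma 5.II, a bound of the same form holds for the expected time of each round. By Lemma 5.I, it also holds for the whole algorithm. The two claims now follow from Lemma 4.II and Lemma 4.I, respectively. ∎

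**Remark 8.** Suppose that $d_i=1$ and $Q_i=a_i>0$ for all $i$. Then either $l_i=u_i$, or the piece $x_i=a_iy_i+b_i$ covers $[l_i,u_i]$. The algorithm stops at its first step, without any noise, and recovers the convex equivalent of [1, Theorem 7]. Note also that the second bound of Theorem 7 depends on the capacities and discomfort weights only through their binary length. The prosumers may therefore differ exponentially in size.

## 4. Perturbed costs vs. worst-case costs

We now ask whether the noise, or the factor $R/\sigma$, can be avoided.

The randomized Strong Exponential Time Hypothesis (SETH) says that there is no $\gamma>0$ such that, for every $k$, $k$-SAT on $\nu$ variables has a bounded-error algorithm with running time $O(2^{(1-\gamma)\nu})$.

Subset Sum asks whether some of the positive integers $w_1,\dots,w_n\le B$ add up to $B$. Abboud, Bringmann, Hermelin and Shabtay [18] proved that, under SETH, for every $\gamma>0$ there is $\gamma'>0$ such that Subset Sum cannot be solved in time $O(B^{1-\gamma}2^{\gamma'n})$. Their proof is a reduction from $k$-SAT, so it applies to bounded-error algorithms under randomized SETH.

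**Proposition 9.** *Consider HP/mCHP markets with $a_{i1}=a_{i2}=1$, $\bar b_i=(-1,1)$, $\underline\rho=0$ and $\bar\rho=p=3$.*

I) *Without noise, solving (2) is NP-hard, and so is finding an exact selection.*

II) *Under randomized SETH, for no $\gamma\in(0,1)$ can either task be performed on all $\sigma$-perturbed markets in expected time $\operatorname{poly}(L)(R/\sigma)^{1-\gamma}$.*

These costs have the signs that [1] prescribes for down-regulation. The proof rests on a reduction that survives every outcome of the noise. Given a Subset Sum instance, set

$$m_{i1}=m_{i2}=\mu_i=\frac{w_i}{4B},\qquad f=\sum_i\mu_i+\frac14,\qquad\sigma=\frac1{8B},\qquad G_0=3\sum_i\mu_i+\frac14 .$$

**Lemma 10.** *Let all $\zeta_{ij}$ lie in $[0,\sigma]$. If the Subset Sum instance has a solution, then $G^*\ge G_0-\frac1{16B}$. Otherwise, $G^*\le G_0-\frac1{8B}$.*

*Proof.* See Appendix A. ∎

*Proof of Proposition 9.* An exact selection gives $G^*$ in polynomial time, and $G^*$ decides Subset Sum by Lemma 10. Taking $\zeta=0$ proves I.

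For II, draw the noise (3) with $M=16^n$, so that $L$ is polynomial in $n$ and $\log B$. The assumed algorithm decides Subset Sum in expected time $B^{1-\gamma}\operatorname{poly}(n,\log B)$. Stopping it at three times this bound gives a bounded-error algorithm with running time $O(B^{1-\gamma/2}2^{\gamma'n})$ for every $\gamma'>0$. This contradicts [18]. ∎

## 5. Large portfolios

The polynomial in Theorem 7 has high degree. It can be avoided when many prosumers react smoothly to small price changes. In this section, $R$, $\sigma$, $\bar m$ and $d=\max_id_i$ are constants, and $\bar m$ may be any fixed upper bound on the totals $\mathbf 1^\top m_i$. We count arithmetic operations, comparisons and square roots.

Let $\pi_i^*(\lambda)=\max_y\{\pi_i(y)-\lambda y\}$, and let $Y_i(\lambda)$ be the set of maximizers. If $\lambda<\lambda'$, adding the two optimality inequalities gives $\min Y_i(\lambda)\ge\max Y_i(\lambda')$.

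For a feasible market, let $\lambda^*$ be the least minimizer of $\Psi(\lambda)=\lambda f+\sum_i\pi_i^*(\lambda)$ over $\lambda\ge0$. By Lemma 1.I, $l_i\in Y_i(\lambda)$ for $\lambda\ge R$, so $\lambda^*\le R$. Define the *loss* $\ell_i(y)=\pi_i^*(\lambda^*)-\pi_i(y)+\lambda^*y\ge0$. Then

$$G(y)=\Psi(\lambda^*)-\sum_i\ell_i(y_i)-\lambda^*\Big(f-\sum_iy_i\Big). \tag{9}$$

Fix a constant $c>0$. Prosumer $i$ is *responsive* if there are $\hat y_i$ and $a_i\in(0,1/c]$ such that

- one piece covers $E_i=\{y\in\mathbb R:a_i(y-\hat y_i)^2\le c\}$, and
- $\ell_i(y)=a_i(y-\hat y_i)^2$ on $E_i$, and $\ell_i\ge c$ elsewhere.

The market is *$c$-deep* if it is feasible and at least $cn$ prosumers are responsive. For instance, a one-device prosumer is responsive for small $c$ when $(p-\lambda^*-b_i)/(2a_i)$ lies in the interior of $[l_i,u_i]$. This holds for four of the five prosumers in the pricing comparison of [1].

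**Theorem 11.** *There is an algorithm that either correctly reports that the market is not $c$-deep or returns an exact selection. On a $\sigma$-perturbed market with arbitrary nominal data, it uses $O(n\log n)$ operations in expectation.*

The proof needs two lemmas. Put

$$\eta=\frac{4\bar m}{c^2n},\qquad y_i^-=\max Y_i(\lambda^*+\eta),\qquad y_i^+=\min Y_i(\lambda^*-\eta).$$

**Lemma 12.** *Suppose that the market is $c$-deep and $n\ge4\bar m^2/c^3$. Then every maximizer $y^*$ of (5) has $y_i^*\in E_i$ for responsive $i$, and $y_i^*\in[y_i^-,y_i^+]$ for all other $i$.*

*Proof.* See Appendix A. ∎

**Lemma 13.** *Let $U$ be the number of prosumers with a breakpoint in $[y_i^-,y_i^+)$, with $U=0$ for an infeasible market. In a $\sigma$-perturbed market, $\mathbb E\,C^U=O(\sqrt n)$ for every constant $C\ge1$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 11.* Each $\pi_i^*$ is piecewise quadratic with $O(1)$ parts. Sorting their endpoints and sweeping gives $\lambda^*$ in $O(n\log n)$ operations. Responsiveness is then tested in $O(1)$ operations per prosumer.

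Assume that the market is $c$-deep. If $n<4\bar m^2/c^3$, enumerate all selections. Otherwise, Lemmas 12 and 1.II fix a correct piece for all but at most $U$ prosumers. It remains to compare at most $3^{dU}$ selections.

A selection is feasible if its least quantities sum to at most $f$. By convex duality, its optimal gain is then

$$\min_{\lambda\ge0}\Big\{\lambda f+\sum_i\max_{(x,y)\in S_i}(p-x-\lambda)y\Big\}.$$

Each summand is convex and piecewise quadratic with at most three parts. Tabulate the sum over the fixed pieces once, in $O(n\log n)$ operations. For each selection, bisect this table using one-sided derivatives. Then examine the $O(U+1)$ parts into which the remaining summands divide the resulting interval.

This takes $O((U+1)^2\log n)$ operations per selection, and $(U+1)^2\le4^U$. Lemma 13 with $C=4\cdot3^d$ completes the proof. ∎

**Remark 14.** Depth alone does not make the problem easy. Take the market of Lemma 10 with $\zeta=0$ and $\sum_iw_i>B$. Add $n$ one-device prosumers with $Q=1$, $b=0$ and $m=2$, and raise $f$ by $n$. The original prosumers have $Y_i(1)=\{\mu_i,2\mu_i\}$ by (A.2), and the new ones have $Y_i(1)=\{1\}$. Hence $\lambda^*=1$, the new prosumers have loss $(y-1)^2$, and the market is $\frac12$-deep. By (9), $G^*=\Psi(1)$ exactly when the Subset Sum instance has a solution.

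## 6. Conclusions

We have extended the convex equivalent of the personalized pricing problem from one device per prosumer to any number of coupled devices. Finding it is NP-hard already for a heat pump and an mCHP unit, but takes expected polynomial time once the device costs are slightly perturbed. For that model, the exponent of the noise level is optimal under randomized SETH. For deep markets, the expected work is near-linear in the number of prosumers.

We have not tested the algorithms numerically. We also do not know whether the cubic dependence on $1/\sigma$ is necessary for discomfort matrices of unbounded rank.

## References

[1] K. Shomalzadeh, J. M. A. Scherpen, M. K. Camlibel, A real-time balancing market optimization with personalized prices: From bilevel to convex, arXiv:2004.08612.

[2] K. Shomalzadeh, J. M. A. Scherpen, M. K. Camlibel, Bilevel aggregator-prosumers' optimization problem in real-time: A convex optimization approach, arXiv:2108.06251.

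[3] M. Zugno, J. M. Morales, P. Pinson, H. Madsen, A bilevel model for electricity retailers' participation in a demand response market environment, Energy Econ. 36 (2013).

[4] J. Fortuny-Amat, B. McCarl, A representation and economic interpretation of a two-level programming problem, J. Oper. Res. Soc. 32 (1981).

[5] M. Benisch, J. Andrews, N. Sadeh, Pricing for customers with probabilistic valuations as a continuous knapsack problem, Proc. ICEC (2006).

[6] M. Udell, S. Boyd, Bounding duality gap for separable problems with linear constraints, Comput. Optim. Appl. 64 (2016).

[7] A. Kothari, D. C. Parkes, S. Suri, Approximately-strategyproof and tractable multi-unit auctions, Proc. ACM EC (2003).

[8] D. A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004).

[9] R. Beier, B. Vöcking, Typical properties of winners and losers in discrete optimization, SIAM J. Comput. 35 (2006).

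[10] H. Röglin, B. Vöcking, Smoothed analysis of integer programming, Math. Program. 110 (2007).

[11] H. Röglin, Smoothed analysis of Pareto curves in multiobjective optimization, arXiv:2010.11064.

[12] B. Gärtner, M. Jaggi, C. Maria, An exponential lower bound on the complexity of regularization paths, arXiv:0903.4817.

[13] Y. Li, Y. Singer, The well tempered Lasso, arXiv:1806.03190.

[14] D. S. Hochbaum, J. G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, J. ACM 37 (1990).

[15] K. Axiotis, C. Tzamos, Capacitated dynamic programming: Faster knapsack and graph algorithms, Proc. ICALP (2019).

[16] E. Balas, E. Zemel, An algorithm for large zero-one knapsack problems, Oper. Res. 28 (1980).

[17] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan, The polynomial solvability of convex quadratic programming, USSR Comput. Math. Math. Phys. 20 (1980).

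[18] A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay, SETH-based lower bounds for Subset Sum and Bicriteria Path, ACM Trans. Algorithms 18 (2022).

[19] D. M. Topkis, Minimizing a submodular function on a lattice, Oper. Res. 26 (1978).

## Appendix A. Proofs of lemmas

**Proof of Lemma 1.**

I: The union of the pieces is compact, and its section at each price in $[\underline\rho,\bar\rho]$ is a nonempty interval. Hence it is connected, and its projection on the $y$-axis is a compact interval. By (4), $X$ is nondecreasing. So for $y\le y'$,

$$\pi(y')\le(p-X(y))y'\le\pi(y)+R(y'-y).$$

II: Take a piece containing $(X(\alpha),\alpha)$, and let $\tau$ be its pattern. We may assume $\alpha<\beta$. Then $[\alpha,\beta)$ lies in the interior of $J_\tau$, and $C_\tau=\{(\xi(y),y):y\in J_\tau\}$ for an affine function $\xi$.

By (4), a price that induces an interior point $y$ of $J_\tau$ lies between $\xi(y-s)$ and $\xi(y+s)$ for all small $s>0$. It therefore equals $\xi(y)$, and so $X=\xi$ on $[\alpha,\beta)$. The piece is closed, so it contains $(\xi(\beta),\beta)$. Monotonicity of $X$ then gives $X(\beta)=\xi(\beta)$.

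III: Let $\tau=\tau(x_0)$. On the price projection of $P_\tau$, the function $g$ has a convex graph and is therefore affine. If $\tau_j\ne0$, then $g_j$ has a weakly constant sign there and is nonzero at $x_0$. Hence $\tau(x)=\tau$ throughout the interior of this projection.

Find the patterns at $\underline\rho$ and $\bar\rho$ by solving (1), and compute their pieces and breakpoints by linear programming. While an open interval of prices remains between the pieces found, repeat this at its midpoint. Each repetition finds a new pattern. When no interval remains, any missing pattern occurs at an endpoint price of a piece already found, so we also evaluate those prices.

This solves $O(K)$ convex programs. All have polynomial length, because every endpoint is the value of a linear program over some $P_\tau$. Sorting the pieces gives the description of $\pi$.

Finally, by the argument in II, a piece containing points with quantities $\alpha<\beta$ agrees with $X$ on $(\alpha,\beta)$. So covering needs to be tested only at the two endpoints. ∎

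**Proof of Lemma 3.** Let $x$ and $x'$ be the least prices in $[\underline\rho,\bar\rho]$ that induce $y$ under $b$ and $y'$ under $b+t\mathbf 1$, respectively. Under $b$, the price $x'-t$ induces $y'$. Since $y<y'$, (4) gives $x\le x'-t$. Hence both $x+t$ and $x'-t$ lie in $[x,x']\subseteq[\underline\rho,\bar\rho]$.

Under $b+t\mathbf 1$, the price $x+t$ induces $y$. This proves admissibility, and it gives $\pi'(y)\ge\pi(y)-ty$ and $\pi(y')\ge\pi'(y')+ty'$. Adding these inequalities proves the claim. ∎

**Proof of Lemma 4.**

I: Along a diagonal, $g$ stays in one translate of $\operatorname{range}Q+\mathbb R\mathbf 1$, which has dimension at most $r+1$. Let $F(d,s)$ be the largest number of sign vectors of $d$ affine functions on $\mathbb R^s$. A nonconstant function splits only the cells that meet its zero hyperplane, each into at most three parts. So $F(d,s)\le F(d-1,s)+2F(d-1,s-1)$, and induction gives $F(d,s)\le(2d+1)^s$. Thus $K(\omega)\le(2d+1)^{r+1}$, and we sum over at most $dM^{d-1}$ diagonals.

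II: If $d=1$, then $\kappa\le3$ and the claim holds. Let $d\ge2$. The pattern depends only on $b-x\mathbf 1$. For $\zeta\in\omega$ and $x\in[\underline\rho,\bar\rho]$, the convex hull of these vectors is a segment parallel to $\mathbf 1$. Let $\chi_j(\omega)$ count the changes of $\operatorname{sign}g_j$ along it. Then $K(\omega)\le1+\sum_j\chi_j(\omega)$.

Fix $j$ and some $k\ne j$. Represent $\omega$ by $\zeta'=\zeta-\zeta_k\mathbf 1$, and take $b=\bar b+\zeta'$. The segment then corresponds to prices within $I=[\underline\rho-\sigma,\bar\rho]$, an interval of length at most $2R$. As $\omega$ varies, the vector $(\zeta'_s)_{s\ne j}$ takes at most $(d-1)M^{d-2}$ values. Fix one of them, and let $\zeta'_j$ range over $h\mathbb Z$.

For $e\in\{0,m_j\}$, let $z^e(x)$ solve (1) with $z_j$ frozen at $e$, and put $\psi^e(x)=x-(Qz^e(x))_j$. Inequality (4) also holds for the frozen problem, so $\psi^e$ is well defined. It does not depend on $b_j$. As in the proof of Lemma 1.III, $I$ divides into at most $3^{d-1}$ closed intervals on which $\psi^e$ is affine. Moreover,

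$$g_j(x)>0\iff b_j>\psi^0(x),\qquad g_j(x)<0\iff b_j<\psi^{m_j}(x). \tag{A.1}$$

Indeed, if $g_j>0$, then the response has $z_j=0$ and solves the frozen problem, so $g_j=b_j-\psi^0(x)$. Conversely, if $b_j>\psi^0(x)$, then $z^0(x)$ satisfies all KKT conditions of (1). The second equivalence is proved in the same way.

Consider increments between two prices, with $\Delta x>0$. The Cauchy–Schwarz inequality and (4) give

$$|\Delta(Qz^e)_j|\le\sqrt{Q_{jj}\,(\Delta z^e)^\top Q\,\Delta z^e}\le\sqrt{Q_{jj}\,\Delta x\,\Delta y}\le\tfrac12(\Delta x+Q_{jj}\Delta y).$$

The total $y$ is nondecreasing and lies in $[0,\mathbf 1^\top m]$. So the total variation of $\psi^e$ on $I$ is at most $3R+q$.

On an affine part with variation $v$, the corresponding inequality in (A.1) changes its truth value at most once. It does so for at most $v/h+1$ values of $\zeta'_j$. Summing over the parts, both values of $e$ and the fixed vectors gives

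$$\sum_\omega\chi_j(\omega)\le2(d-1)M^{d-2}\Big(\frac{3R+q}h+3^{d-1}\Big)\le2(d-1)M^{d-1}\Big(1+\frac{3R+q}\sigma\Big).$$

Hence $\kappa\le d+2d(d-1)(1+(3R+q)/\sigma)$, which implies the claim. ∎

**Proof of Lemma 5.**

I: We show by induction that the windows contain every maximizer $y^*$ of (5), and that the left endpoint of each unsettled window is a grid point. Both statements hold initially.

Round the unsettled coordinates of $y^*$ down to the grid. The result is feasible for (8), and by Lemma 1.I its gain is at least $G^*-nR\delta$. Hence

$$G^*-nR\delta\le V\le G^*.$$

The rounded point is therefore among those considered in Step 4, so $\alpha_i\le y_i^*<\beta_i+\delta$. The new left endpoint $\alpha_i$ lies on the refined grid. This completes the induction and also proves the bound $G(y)\ge G^*-2nR\delta$.

A selection returned in Step 1 covers the windows and hence attains $G^*$. Step 2 is exhaustive. A selection returned in Step 3 has optimal gain at least $V>G^*-2^{-\Lambda}$, so it is exact. The test in Step 3 succeeds after $\operatorname{poly}(L)$ halvings.

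II: Step 1 is covered by Lemma 1.III. The enumeration in Step 2 takes time $H\operatorname{poly}(L)$ and occurs only if some $\overline W_i=H$. Assume now that all $W_i\le H$.

Process the unsettled prosumers in turn. Let $F(s)$ be the best gain of those processed so far, when together they use $s$ grid steps above the left endpoints of their windows. Before prosumer $k$ is added, this table has length $A\le1+\sum_{i\ne k}W_i$.

By Lemma 1.II, the grid points of $I_k$ split into at most $2K_k+1$ consecutive runs on which $\pi_k$ is concave. For a run of length $w$ with gains $e(\cdot)$, we need $\max_{s'}\{F(s')+e(s-s')\}$ for every $s$.

The least maximizing $s'$ is nondecreasing in $s$. To see this, suppose that $s_1<s_2$ have least maximizers $s_1'>s_2'$. Concavity gives

$$e(s_1-s_2')+e(s_2-s_1')\ge e(s_1-s_1')+e(s_2-s_2'),$$

where the arguments on the left lie between those on the right. Then $s_2'$ is also a maximizer for $s_1$, a contradiction.

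Solving the middle value of $s$ and recursing thus takes $O((A+w)\log(A+w))$ operations. Taking the maximum over the runs adds prosumer $k$ in time $(K_kA+W_k)\operatorname{poly}(L)$.

For each entry of the final table, the settled prosumers share the remaining quantity by solving one convex quadratic program. This yields $V$ and a maximizer. All table entries are sums of at most $n$ rationals of polynomial length.

Finally, each $\alpha_i$ and $\beta_i$ is found by bisection, solving (8) another $O(\log H)$ times with $I_i$ truncated. ∎

**Proof of Lemma 6.** Fix $\zeta_k$ for all $k\ne i$. In the first round $W_i\le2$, so consider a later round. Let $\delta$, $\alpha_i$ and $\beta_i$ belong to the preceding round. The number $\delta$ is not random. Put $\varepsilon=2nR\delta$.

Say that a noise vector $\zeta_i$ *spans* an interval $[v,v']$, with $v<v'$, if (5) has an $\varepsilon$-optimal point with $y_i\le v$ and another with $y_i\ge v'$.

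Suppose that both $\zeta_i$ and $\zeta_i+t\mathbf 1$ span $[v,v']$, where $t>0$, and let $G$ and $G'$ be the two objectives. Take an $\varepsilon$-optimal $y$ for $G$ with $y_i\le v$, and an $\varepsilon$-optimal $y'$ for $G'$ with $y_i'\ge v'$. By Lemma 3, both points are feasible in both markets. The gains of the other prosumers cancel in the following difference, so

$$2\varepsilon\ge[G(y')-G(y)]-[G'(y')-G'(y)]\ge t(v'-v).$$

Within one diagonal, the vectors spanning $[v,v']$ therefore form a set of diameter at most $2\varepsilon/(v'-v)$.

Now suppose that $W_i\ge4s+5$ for an integer $s\ge1$. Since $W_i\le2(\beta_i-\alpha_i)/\delta+3$, we have $\beta_i-\alpha_i\ge(2s+1)\delta$. Prosumer $i$ is unsettled, so Lemma 1.II gives a breakpoint $\theta$ with $\alpha_i\le\theta<\beta_i+\delta$. Hence $[\alpha_i,\beta_i]$ contains one of the intervals

$$[\theta,\ \theta+s\delta]\qquad\text{or}\qquad[\theta-(s+1)\delta,\ \theta-\delta].$$

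By Lemma 5.I, $\zeta_i$ spans that interval.

On a diagonal $\omega$, we have $\theta\in\Theta(\omega)$. So there are at most $4K(\omega)$ such intervals, each of length $s\delta$. Applying (7) with $\Delta=4nR/s$ gives

$$\Pr[W_i\ge4s+5]\le4\kappa_i\Big(\frac{4nR}{s\sigma}+\frac1M\Big).$$

Finally, $\mathbb E\overline W_i\le8+4\sum_{s=1}^H\Pr[W_i\ge4s+5]$. The claim follows from $\sum_{s\le H}1/s\le1+\ln H$ and $H\le M$. ∎

**Proof of Lemma 10.** For $x_i\ge0$, the derivative of the objective of (1) in $z_{i1}$ is at least $1-\sigma-\frac14>0$. Hence $z_{i1}=\mu_i$. Consequently, $v_i=z_{i2}$ is the projection of $x_i-1-\zeta_{i2}+\mu_i$ onto $[0,\mu_i]$. The balance constraint reads $v:=\sum_iv_i\le\frac14$, and the gain is

$$3\sum_i\mu_i+\sum_i\big(3v_i-x_i(\mu_i+v_i)\big).$$

Suppose that $\sum_{i\in A}w_i=B$. Offer $x_i=1+\zeta_{i2}$ for $i\in A$, and $x_i=0$ otherwise. Then $v_i=\mu_i$ on $A$ and $v_i=0$ elsewhere. The gain is $G_0-2\sum_{i\in A}\zeta_{i2}\mu_i\ge G_0-\sigma/2$, as claimed.

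Now suppose that there is no solution, and take any feasible point. Let $A=\{i:v_i>0\}$ and $\mu_A=\sum_{i\in A}\mu_i$. For $i\in A$, we have $x_i\ge1-\mu_i+v_i$, so

$$x_i(\mu_i+v_i)\ge2v_i+(\mu_i-v_i)(1-\mu_i-v_i)\ge2v_i+\tfrac12(\mu_i-v_i). \tag{A.2}$$

Payments outside $A$ are nonnegative. The gain is thus at most $3\sum_i\mu_i+v-\frac12(\mu_A-v)$, where $v\le\min\{\frac14,\mu_A\}$.

Since there is no solution, $|\mu_A-\frac14|\ge\frac1{4B}$. Hence either $v\le\frac14-\frac1{4B}$ or $\mu_A-v\ge\frac1{4B}$. In both cases, the gain is at most $G_0-\frac1{8B}$. ∎

**Proof of Lemma 12.** Let $P$ be the set of responsive prosumers, let $\nu=|P|\ge cn$, and put $\gamma=\bar m^2/(c\nu)\le c/4$. For $e\in\mathbb R^P$, write $\|e\|^2=\sum_{k\in P}a_ke_k^2$.

If $\|e\|^2\le c$, then $\hat y_k+e_k\in E_k$ for all $k\in P$, and the total loss of these quantities is $\|e\|^2$. A vector with all entries equal to $\Delta/\nu$ has norm at most $\sqrt\gamma\,|\Delta|/\bar m$.

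We first show that $G^*\ge\Psi(\lambda^*)-\gamma$. Optimality of $\lambda^*$ gives $\sum_i\min Y_i(\lambda^*)\le f$. If $\lambda^*=0$, these quantities attain $\Psi(\lambda^*)$ by (9).

If $\lambda^*>0$, we also have $\sum_i\max Y_i(\lambda^*)\ge f$. Switch from minima to maxima one prosumer at a time, until $0\le f-\sum_iy_i\le\bar m$. Spread this remainder evenly over $P$. The resulting point has sum $f$ and total loss at most $\gamma$, which proves the bound.

By (9), the total loss of $y^*$ is at most $\gamma<c$. Hence $y_k^*\in E_k$ for $k\in P$, and $e=(y_k^*-\hat y_k)_{k\in P}$ satisfies $\|e\|\le\sqrt\gamma$.

Let $i\notin P$, let $y\in[l_i,u_i]$, and suppose that $\Delta=y-y_i^*\ne0$. Move prosumer $i$ to $y$, and subtract $\Delta/\nu$ from each responsive quantity. The sum is unchanged. The new deviation has norm at most $2\sqrt\gamma\le\sqrt c$, so the new point is feasible. The total loss on $P$ grows by at most

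$$\frac{2\gamma|\Delta|}{\bar m}+\frac{\gamma\Delta^2}{\bar m^2}\le\frac{3\gamma|\Delta|}{\bar m}<\eta|\Delta|.$$

Optimality of $y^*$ gives $\ell_i(y_i^*)<\ell_i(y)+\eta|y-y_i^*|$.

If $y_i^->y_i^*$, then $y_i^-\in Y_i(\lambda^*+\eta)$ gives $\ell_i(y_i^*)\ge\ell_i(y_i^-)+\eta(y_i^--y_i^*)$, a contradiction. The case $y_i^+<y_i^*$ is excluded in the same way. ∎

**Proof of Lemma 13.** For a fixed $\lambda$, let $A_i(\lambda)$ be the event that $y\le\theta<y'$ for some breakpoint $\theta$ of prosumer $i$, some $y\in Y_i(\lambda+2\eta)$ and some $y'\in Y_i(\lambda-\eta)$. This event depends only on $\zeta_i$.

Suppose that it holds with the same $\theta$ at $\zeta_i$ and at $\zeta_i+t\mathbf 1$, where $t>0$. Take $y$ from the first market and $y'$ from the second. Lemma 3 and the optimality of $y$ and $y'$ give

$$t(y'-y)\le(\lambda+2\eta)(y'-y)-(\lambda-\eta)(y'-y),$$

so $t\le3\eta$. By (7), Lemma 4.I and $M\ge3^n$,

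$$\Pr A_i(\lambda)\le2\kappa_i\Big(\frac{3\eta}\sigma+\frac1M\Big)=O(1/n),$$

uniformly in $\lambda$. Let $U_\lambda$ count the events $A_i(\lambda)$ that occur. By independence,

$$\mathbb E\,C^{2U_\lambda}\le\exp\Big(C^2\sum_i\Pr A_i(\lambda)\Big)=O(1).$$

In a feasible market, some $\lambda\in\eta\mathbb Z\cap[0,R]$ satisfies $\lambda\le\lambda^*<\lambda+\eta$. Monotonicity of $Y_i$ then gives $U\le U_\lambda$. There are $O(n)$ such grid values, so

$$\mathbb E\,C^U\le\big(\mathbb E\,C^{2U}\big)^{1/2}\le\Big(\sum_\lambda\mathbb E\,C^{2U_\lambda}\Big)^{1/2}=O(\sqrt n).\qquad∎$$
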